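\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\oPi}{\overline\Pi}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{Assumption}

\begin{document}

\title{\textbf{On the out-of-the-money exercise\\ of swing put options in L\'evy models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a swing put with finite maturity whose $n\ge2$ rights must all be used, at dates at least $\delta$ apart. In the Black--Scholes model, De Angelis and Kitapbayev found that it is optimal to spend a right for a zero payoff when the price exceeds an upper boundary $c$. We consider any risk-neutral exponential L\'evy model with positive interest rate in which the log-price is unbounded below. We prove that exercise at all sufficiently high prices is optimal for every contract if and only if the intensity of large downward jumps is negligible against the probability of an equally large fall over any given period. We then locate the boundary. Let $s$ be the time left for the first exercise. Under a regularity condition on the Laplace exponent, $\log\log c\sim\rho\,s/\delta$, both for long maturities and for short refracting periods. The constant $\rho$ is explicit and equals $2$, $e$ and $4$ in the Black--Scholes, Merton and Kou models. For long maturities the growth is triply exponential in the variance gamma model, and out-of-the-money exercise disappears in the normal inverse Gaussian model.
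\end{abstract}

\noindent\textbf{MSC2020 Classification:} 60G40, 60G51, 35R35, 91G20.

\smallskip
\noindent\textbf{Key words:} optimal multiple stopping, swing options, free-boundary problems, L\'evy processes, single big jump.

\section{Introduction}

This paper determines in which exponential L\'evy models a swing put with compulsory exercise has an upper exercise boundary, and how fast that boundary recedes from the strike in the standard models. The contract has $n\ge2$ rights, strike $K$, maturity $T$ and refracting period $\delta>0$. Its value at time $t$ is
\begin{equation}\label{eq:V}
V^{(n)}(t,x)=\sup\EE\Big[\sum_{i=1}^ne^{-r\tau_i}\big(K-xe^{-L_{\tau_i}}\big)^+\Big],
\end{equation}
where the supremum is over stopping times with $\tau_1\ge0$, $\tau_{i+1}\ge\tau_i+\delta$ and $\tau_n\le T-t$. Here $L$ is a L\'evy process with L\'evy measure $\Pi$, so that upward moves of $L$ are falls in the price. We assume throughout that $r>0$, that the discounted price is a martingale, and that the law of $L_1$ has support unbounded above. The first right must be used within the time
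\[
s:=T-t-(n-1)\delta,
\]
which we call the \emph{slack}.

De Angelis and Kitapbayev \cite{DK} solved \eqref{eq:V} in the Black--Scholes model. Their most surprising finding is a finite boundary above the strike, beyond which the holder exercises although the payoff is zero. The reason is that an unused right blocks the early exercise of the following ones. Two questions remain. The proof of finiteness in \cite{DK} compares two Gaussian tails, so it does not tell whether the phenomenon belongs to the contract or to the model. It also gives no estimate of the boundary, whose escape to infinity as $\delta\to0$ is predicted in \cite{DK} on intuitive and numerical grounds.

We answer both questions. With jumps the exercise set above $K$ is not known to be a half-line, so we work with two levels $\underline c_n(s)\le\overline c_n(s)$. The first is the infimum of the prices above $K$ at which immediate exercise is optimal. The second is the least level in $[K,\infty]$ above which it is always optimal. In the Black--Scholes model both equal the boundary of \cite{DK}.

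Our first main result (Theorem \ref{thm:iff}) needs no further assumption on $L$. It says that $\overline c_n(s)$ is finite for all $n$, $\delta$ and $s$ \emph{if and only if}
\begin{equation}\label{T}
\lim_{y\to\infty}\frac{\Pi((y,\infty))}{\PP(L_t\ge y)}=0\qquad\text{for every }t>0.
\end{equation}
In words, a large fall must not be typically due to one big jump. If \eqref{T} fails, then $\overline c_n(s)=\infty$ for every $s>0$ as soon as $n^2\delta$ is small. If $\Pi$ has a convolution equivalent right tail, then for every $n$ and $\delta$ there is no exercise at all above $K$ once $s$ is large (Theorem \ref{thm:ce}).

Our second main result (Theorem \ref{thm:growth}) concerns processes whose Laplace exponent $\Lambda(\theta)=\log\EE e^{\theta L_1}$ satisfies $\Lambda\to\infty$ and $\Lambda\Lambda''/(\Lambda')^2\to\gamma\in(0,\infty)$ at the right end of its domain. For $c=\underline c_n(s)$ and for $c=\overline c_n(s)$ we prove
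\begin{equation}\label{law}
\log\log\frac cK\sim\rho\,\frac s\delta,\qquad \rho=\gamma^{\gamma/(\gamma-1)}\quad(\rho=e\text{ if }\gamma=1),
\end{equation}
as $s\to\infty$ with $\delta$ fixed, and also as $\delta\to0$ with $T-t>0$ fixed. Gamma-type tails are treated in Theorem \ref{thm:vg}. For fixed $n\ge2$ and $\delta$, and $s\to\infty$, the standard models behave as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Black--Scholes & $\log\log c\sim2s/\delta$\\
Merton & $\log\log c\sim e\,s/\delta$\\
Kou (with downward jumps) & $\log\log c\sim4s/\delta$\\
Variance gamma & $\log\log\log c\sim s/\delta$\\
Normal inverse Gaussian; CGMY with $0<Y<2$ & $c=\infty$ for all large $s$\\
\hline
\end{tabular}
\end{center}
To our knowledge the growth law is new even in the Black--Scholes model. There it proves and quantifies the escape to infinity predicted in \cite{DK}.

The difficulty is that, far out of the money, both the gain and the cost of waiting are probabilities of rare events, and the cost is known only through the solution for $n-1$ rights. We show that this cost is bounded on both sides in terms of the probability of reaching the strike within about one refracting period. This gives a test for stopping and a test for continuing which involve only the tails of $L$. A single application of the tests is far from sharp. The law \eqref{law} comes from iterating them over steps much shorter than $\delta$, each step using the boundary found at the previous one.

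Heuristically, the boundary moves like a pulled front of Fisher--KPP type (see \cite{BBD} for such fronts in free-boundary form). Near $y=\log(c/K)$ the cost decays at the exponential rate $\theta$ given by $\delta\Lambda'(\theta)=y$. The corresponding front speed is $\inf_{\vartheta>\theta}\Lambda(\vartheta)/(\vartheta-\theta)$, which is close to $\rho y/\delta$. The proofs do not use this analogy.

In financial terms, the advice to discard a worthless right depends on the way crashes happen. Two models with exponentially decaying tails, such as the variance gamma and normal inverse Gaussian models, can give opposite advice. Moreover, the rates in the table do not depend on the interest rate, the volatility, the jump intensity or the number of rights.

Section \ref{sec:form} reviews earlier work, sets up the problem and collects facts on tails. Section \ref{sec:tests} develops the two tests. Section \ref{sec:exist} deals with the existence of the upper boundary and Section \ref{sec:growth} with its growth. The tail estimates are proved in the appendix.

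\section{Formulation of the problem and background material}\label{sec:form}

\subsection{An overview of related work}

Carmona and Touzi \cite{CT} reduced multiple stopping with a refracting period to a sequence of single stopping problems, and Zeghal and Mnif \cite{ZM} extended this approach to L\'evy models. Exercise regions of perpetual contracts in L\'evy models are described in \cite{LYZ} and \cite{DPT}. For finite maturity, Ano \cite{A1,A2} recently obtained a single exercise boundary for the put with \emph{optional} rights, in the Black--Scholes model and, under a single-crossing condition, for other diffusions. The closest work to ours is \cite{DK}. We take from it the idea of reading the delayed value of the remaining rights as a running cost.

Our stopping test is a probabilistic, nonlocal version of the local barriers used to bound supports of solutions of variational inequalities and absorption equations \cite{BF,EK}. The ratio in \eqref{T} has been much studied for its own sake; see \cite{Pa,Wa,WY}.

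\subsection{Formulation of the problem}

Stopping times refer to the usual augmented filtration of $L$. Our standing assumptions are
\begin{equation}\label{standing}
r>0,\qquad \EE e^{-L_1}=e^r,\qquad \PP(L_t>y)>0\quad\text{for all }t>0,\ y\in\R.
\end{equation}
The last one holds exactly when $\Pi((0,\infty))>0$ or $L$ has unbounded variation \cite[Thm.~24.7]{Sato}. Put $y=\log(x/K)$, $Y_t=y-L_t$ and
\[
g(y):=(1-e^y)^+,\qquad P_t\varphi(y):=e^{-rt}\EE\varphi(y-L_t).
\]
Jensen's inequality gives
\begin{equation}\label{jensen}
P_tg(y)\ge(e^{-rt}-e^y)^+\ge g(y)-rt\,1_{\{y\le0\}}.
\end{equation}
Write $V^{(n)}(t,x)=KW_n(s,y)$ for $n\ge1$ and $W_0:=0$. Thus $W_1$ is the American put with strike $1$. We often omit the variable $y$. Define
\[
R_n(s):=P_\delta W_{n-1}(s),\qquad u_n(s):=W_n(s)-R_n(s).
\]
The following reduction is standard (cf.\ \cite[Thm.~2.1]{CT} and \cite[Lemma 3.1]{DK}).

\begin{lemma}\label{lem:red}
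The function $W_n$ is uniformly continuous, takes values in $[0,n]$, and
\begin{equation}\label{red}
W_n(s,y)=\sup_{\tau\le s}\EE e^{-r\tau}\big[g(Y_\tau)+R_n(s-\tau,Y_\tau)\big].
\end{equation}
The process $e^{-rt}W_n(s-t,Y_t)$, $t\le s$, is a supermartingale. It is a martingale up to the optimal time $\tau^*:=\inf\{t\ge0:u_n(s-t,Y_t)=g(Y_t)\}$.
\end{lemma}

\begin{proof}
As $g$ is $1$-Lipschitz, $W_n$ is $n$-Lipschitz in $y$. Replacing each $\tau_i$ by $\tau_i\wedge(s+(i-1)\delta)$ turns a strategy for slack $s+h$ into one for slack $s$. Hence $0\le W_n(s+h)-W_n(s)\le n\EE(1\wedge\sup_{t\le h}|L_t|)$. The gain in \eqref{red} is therefore bounded and continuous, and the general theory \cite[Sec.~2]{PS} applies to its right-hand side. Conditioning at $\tau_1+\delta$ gives ``$\le$'' in \eqref{red}. Concatenating the optimal hitting times gives ``$\ge$'', by induction on $n$.
\end{proof}

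Thus immediate exercise at $y>0$ is optimal if and only if $u_n(s,y)=0$. We set
\[
\underline y_n(s):=\inf\{y>0:u_n(s,y)=0\},\qquad \overline y_n(s):=\sup\{y>0:u_n(s,y)>0\},
\]
with $\inf\emptyset=\infty$ and $\sup\emptyset=0$. Then $\underline y_n\le\overline y_n$, and the levels of the introduction are $\underline c_n=K\exp\underline y_n$ and $\overline c_n=K\exp\overline y_n$.

\subsection{Background material on the tails of L\'evy processes}

Let
\[
\oPi(y):=\Pi((y,\infty)),\qquad F_t(y):=\PP(L_t\ge y),\qquad F^*_t(y):=\PP\Big(\sup_{v\le t}L_v\ge y\Big).
\]
The letters $C$ and $c$ denote positive constants which may change from line to line. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:tails}
\begin{itemize}
\item[(i)] For $0<t<t'$ and $A\in\R$ there is $C$ such that
\[
F_t^*(y-A)+\int_{(1,\infty)}F_t^*(y-A-z)\,\Pi(dz)\le CF_{t'}(y)\qquad\text{for all }y\in\R.
\]
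\item[(ii)] For $t>0$ there are $C$ and $y_1$ such that $F^*_v(y)\le Cv\,F_t(y+1)$ for $0<v\le t/4$ and $y\ge y_1$.
\item[(iii)] If \eqref{T} holds, then $F_h(y)=o(F_{6h}(y))$ as $y\to\infty$, for every $h>0$.
\end{itemize}
\end{lemma}

\section{Solution to the problem}

\subsection{Initial study of the value function}\label{sec:tests}

Only \eqref{standing} is assumed in this subsection. Let
\[
m_n^h(s):=W_n(s+h)-P_hW_n(s)\ge0
\]
be the loss from being unable to exercise during a time $h$. By the definitions,
\begin{equation}\label{id}
u_n(s+h)=P_hu_n(s)+m_n^h(s)-P_\delta m_{n-1}^h(s).
\end{equation}
We first extend the monotonicity properties of \cite{DK}. The proof uses the Bermudan identities employed for optional rights in \cite{A1,A2}.

\begin{prop}\label{prop:mono}
For $n\ge1$ the map $s\mapsto u_n(s,y)$ is nondecreasing, $g\le u_{n+1}\le u_n\le1$, and $m^h_n\le m^h_{n+1}$.
\end{prop}

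\begin{proof}
Restrict $\tau$ in \eqref{red} to multiples of $\eps$, at every level. Denote by $u_{n,k}$ and $m_{n,k}$ the resulting analogues of $u_n(k\eps)$ and $m_n^\eps(k\eps)$. Backward induction gives $u_{n,0}=g$, $m_{0,k}=0$ and
\[
u_{n,k+1}=\max\{g,\,P_\eps u_{n,k}-P_\delta m_{n-1,k}\},\qquad m_{n,k}=\big(g+P_\delta m_{n-1,k}-P_\eps u_{n,k}\big)^+.
\]
Suppose $m_{n-1,k}$ is nonincreasing in $k$. Since $u_{n,1}\ge u_{n,0}$, the first identity shows that $u_{n,k}$ is nondecreasing in $k$. The second then shows that $m_{n,k}$ is nonincreasing in $k$. Similarly, if $m_{n,k}\ge m_{n-1,k}$ for all $k$, then $u_{n+1,k}\le u_{n,k}$ and so $m_{n+1,k}\ge m_{n,k}$. Both inductions start from $m_{0,k}=0$.

The Bermudan values converge uniformly as $\eps\to0$, by rounding stopping times up and using uniform continuity. The analogue of $m_n^{j\eps}(k\eps)$ is $\sum_{i<j}P_{i\eps}m_{n,k+j-1-i}$. So the inequalities pass to the limit for rational $s$ and $h$, and extend by continuity. Finally $u_1=W_1\le1$.
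\end{proof}

Next we bound the cost of waiting from below.

\begin{lemma}\label{lem:cost}
There is $M>0$, depending only on $L$ and $r$, with the following property. Let $n\ge2$ and $f(y):=\frac r2e^{-r\delta}F_\delta(y+M)$. For every stopping time $\sigma\le\tau^*$,
\begin{equation}\label{dp}
u_n(s,y)\le\EE\Big[e^{-r\sigma}u_n(s-\sigma,Y_\sigma)-\int_0^\sigma e^{-rv}f(Y_v)\,dv\Big].
\end{equation}
In particular,
\begin{equation}\label{spread}
u_n(s+h,y)\le\sup_{\tau\le h}\EE\,u_n(s,Y_\tau).
\end{equation}
\end{lemma}

\begin{proof}
For any L\'evy process and $r>0$, the perpetual put is exercised below a strictly positive price \cite{Mo}. Hence there is $M_0>0$ with $W_1(s,y)=g(y)$ for $y\le-M_0$ and all $s$. Choose $w\in C_b^2(\R)$ with $1-e^y\le w(y)\le1$, equal to $1-e^y$ for $y\le-M_0-1$ and to $1$ for $y\ge-M_0$. Then $w\ge W_1(s)$ for all $s$. If $\mathcal A$ is the generator of $Y$, the martingale condition gives
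\[
(\mathcal A-r)w(y)\le-r+e^y\int_{(-\infty,-1)}e^{-z}\,\Pi(dz)\qquad\text{for }y<-M_0-2,
\]
and the integral is finite. Choose $M>M_0+4$ so that the right-hand side is at most $-3r/4$ for $y\le2-M$. Since $(\mathcal A-r)w$ is bounded, Dynkin's formula gives, for all small $\eps$,
\[
m_1^\eps(s,y)\ge w(y)-P_\eps w(y)\ge r\eps/2\qquad\text{for }y\le1-M,\ s\ge0.
\]
Take a continuous $\varphi$ with $\frac r21_{(-\infty,-M]}\le\varphi\le\frac r21_{(-\infty,1-M]}$. Proposition \ref{prop:mono} yields $R_n(s+\eps)-P_\eps R_n(s)=P_\delta m_{n-1}^\eps(s)\ge\eps P_\delta\varphi$. Summing over a partition of $[0,h]$ and letting its mesh tend to zero,
\[
R_n(s+h)-P_hR_n(s)\ge\int_0^hP_vP_\delta\varphi\,dv\ge\int_0^hP_vf\,dv.
\]
So $e^{-rt}R_n(s-t,Y_t)+\int_0^te^{-rv}f(Y_v)dv$ is a bounded right-continuous supermartingale. Subtracting it from the martingale of Lemma \ref{lem:red} proves \eqref{dp}. For \eqref{spread}, apply \eqref{dp} with slack $s+h$ and $\sigma=\tau^*\wedge h$, and use $g\le u_n(s)$.
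\end{proof}

We can now state the test for stopping.

\begin{prop}\label{prop:stop}
There is $C_0$, depending only on $L$, with the following property. Let $n\ge2$ and suppose $u_n(s,\cdot)\le U$ for a nonincreasing function $U$ on $\R$. If $y\ge1$ and
\begin{equation}\label{test}
C_0U(y-2)+\int_{(1,\infty)}U(y-1-z)\,\Pi(dz)\le\frac r2e^{-r\delta}F_\delta(y+1+M),
\end{equation}
then $u_n(s,y)=0$.
\end{prop}

\begin{proof}
Let $\eta:=\inf\{t:|L_t|\ge1\}$, $\sigma:=\tau^*\wedge\eta$ and $D:=\EE\int_0^\sigma e^{-rv}dv$. On $\{\tau^*<\eta\}$ we have $Y_\sigma>0$, so that $u_n(s-\sigma,Y_\sigma)=g(Y_\sigma)=0$. By \eqref{dp} and Proposition \ref{prop:mono},
\[
u_n(s,y)\le\EE\big[e^{-r\eta}U(Y_\eta);\eta\le\tau^*\big]-f(y+1)D.
\]
Fix a nonnegative $\psi\in C_b^2(\R)$ with $\psi(0)=0$ and $\psi=1$ outside $(-1,1)$. Dynkin's formula gives $\EE[e^{-r\eta};\eta\le\tau^*]\le\EE e^{-r\sigma}\psi(L_\sigma)\le C_0D$. If $\Delta L_\eta\le1$ then $Y_\eta\ge y-2$, so this case contributes at most $C_0U(y-2)D$. If $\Delta L_\eta>1$ we use $Y_\eta\ge y-1-\Delta L_\eta$. By the compensation formula, this case contributes at most $D$ times the integral in \eqref{test}. Hence $u_n(s,y)\le0$.
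\end{proof}

The test for continuing bounds the cost from above. It is essential that only one refracting period appears in it, whatever the value of $n$.

\begin{prop}\label{prop:cont}
Let $n\ge2$, $y>0$, and suppose $u_{n-1}(s,\cdot)>0$ on $(0,y]$. Then for $h>0$,
\begin{equation}\label{cont}
u_n(s+h,y)\ge P_hu_n(s)(y)-n^2F^*_{\delta+h}(y).
\end{equation}
For $n=2$ the hypothesis holds whenever $s>0$.
\end{prop}

\begin{proof}
We claim that for $0\le j\le n-1$, $v\le h$ and $z\in\R$,
\begin{equation}\label{mj}
m_j^v(s,z)\le jF_h^*(z)+\tbinom j2F^*_{\delta+h}(y).
\end{equation}
Since $P_\delta F_h^*\le F^*_{\delta+h}$, the bound \eqref{mj} implies
\begin{equation}\label{mj2}
P_\delta m_j^v(s)(z)\le\tbinom{j+1}2F^*_{\delta+h}(y)\qquad\text{for }z\ge y.
\end{equation}
For $j=0$ the claim is trivial. Assume it for $j-1$, and let $\tau$ be the time $\tau^*$ for $W_j(s+v,z)$. By Lemma \ref{lem:red} and the strong Markov property,
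\[
m_j^v(s,z)=\EE\big[e^{-r\tau}m_j^{v-\tau}(s,z-L_\tau);\tau<v\big].
\]
By Proposition \ref{prop:mono}, $u_j(s',\cdot)>0$ on $(0,y]$ for all $s'\ge s$. So on $\{\tau<v\}$ either $z-L_\tau\le0$ or $z-L_\tau>y$. The first case contributes at most $jF_h^*(z)$. In the second, $u_j(s+v-\tau,z-L_\tau)=0$. Then \eqref{id} shows that $m_j^{v-\tau}(s)\le P_\delta m_{j-1}^{v-\tau}(s)$ at the point $z-L_\tau$, and \eqref{mj2} for $j-1$ proves the claim.

Now \eqref{cont} follows from \eqref{id} and \eqref{mj2} with $j=n-1$. Finally $u_1(s)\ge P_sg>0$ for $s>0$.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $n\ge2$, $h>0$ and $0\le y_0\le z_0<z_1<\cdots$. Let $\Psi>0$ be a Borel function on $[y_0,\infty)$ such that
\begin{equation}\label{sub}
P_h\big(\Psi1_{[y_0,z_k]}\big)(y)\ge\Psi(y)+n^2F^*_{\delta+h}(y)\qquad\text{for }y\in(z_k,z_{k+1}],\ k\ge0.
\end{equation}
If $u_n(s_0,\cdot)>0$ on $(0,z_0]$ and $u_n(s_0,\cdot)\ge\Psi$ on $[y_0,z_0]$, then $\underline y_n(s_0+(n+k)h)\ge z_k$ for all $k$.
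\end{lemma}

\begin{proof}
For $2\le j\le n$ let $H(j,k)$ be the statement that $u_j(s_0+(j+k)h,\cdot)\ge\Psi$ on $[y_0,z_k]$. Proposition \ref{prop:mono} gives $H(j,0)$, and also $u_j(s,\cdot)>0$ on $(0,z_0]$ for $s\ge s_0$. Assume $H(j,k)$ and, if $j>2$, $H(j-1,k+1)$. At $s=s_0+(j+k)h$ we then have $u_{j-1}(s,\cdot)>0$ on $(0,z_{k+1}]$. By \eqref{cont} and \eqref{sub}, $u_j(s+h,\cdot)\ge\Psi$ on $(z_k,z_{k+1}]$. Monotonicity in $s$ gives the same on $[y_0,z_k]$. This is $H(j,k+1)$, and we conclude by induction on $j$ and $k$.
\end{proof}

The last lemma of this subsection provides the initial condition when the slack is large.

\begin{lemma}\label{lem:long}
Fix $n\ge2$ and $\delta$. There are $c_0\in(0,1)$ and $M_1>0$ such that, with $\tau:=\inf\{t:Y_t\le-M_1\}$,
\begin{equation}\label{long}
u_n(s,y)\ge c_0\,\EE\big[e^{-r\tau};\tau\le s\big]-ne^{-rs}\,\EE F^*_{n\delta}(y-L_s)\qquad\text{for }s\ge0,\ y\in\R.
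\end{equation}
Consequently, given $t>0$ and $A>0$, for all large $s$,
\begin{equation}\label{long2}
u_n(s,y)\ge\tfrac12c_0e^{-rt}F_t(y+M_1)\qquad\text{for }y\le A.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta:=W_n-W_{n-1}$. Appending an exercise at $\tau_{n-1}+\delta$ shows that $\Delta\ge0$. Exercising at $0,\delta,2\delta,\ldots$ gives $W_n\ge\sum_{i=0}^{n-1}(e^{-ri\delta}-e^y)$, while $W_{n-1}\le\sum_{i=0}^{n-2}e^{-ri\delta}$. Hence $\Delta(s,y)\ge c_0:=\frac12e^{-r(n-1)\delta}$ for $y\le-M_1:=\log(c_0/n)$. By Proposition \ref{prop:mono}, $e^{-rt}\Delta(s-t,Y_t)$ is a supermartingale. So $\Delta(s,y)$ dominates the first term in \eqref{long}.

Next, $P_\delta W_{n-1}(s)\le W_{n-1}(s+\delta)$ gives
\[
u_n(s)\ge\Delta(s)-\big[W_{n-1}(s+\delta)-W_{n-1}(s)\big].
\]
The truncation in the proof of Lemma \ref{lem:red}, with $h=\delta$, changes only exercises made during $[s,s+n\delta]$. Each of these pays at most $e^{-rs}$, and pays nothing unless $Y<0$. This proves \eqref{long}. For \eqref{long2}, note that $\EE[e^{-r\tau};\tau\le s]\ge e^{-rt}F_t(y+M_1)$ if $s\ge t$, and that $F_t(A+M_1)>0$.
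\end{proof}

\subsection{Existence of the upper boundary}\label{sec:exist}

\begin{theorem}\label{thm:iff}
Assume \eqref{standing}.
\begin{itemize}
\item[(i)] If \eqref{T} holds, then $\overline c_n(s)<\infty$ for all $n\ge2$, $\delta>0$ and $s\ge0$.
\item[(ii)] If \eqref{T} fails, there is $\eps_0>0$, depending only on $L$ and $r$, such that $\overline c_n(s)=\infty$ for all $s>0$ whenever $n\ge2$ and $n^2\delta\le\eps_0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1.} Assume \eqref{T} and put $h:=\delta/12$. Since $\overline y_n$ is nondecreasing and $\overline y_n(0)=0$, it is enough to show that $A:=\overline y_n(s)<\infty$ implies $\overline y_n(s+h)<\infty$. We have $u_n(s)\le1_{(-\infty,A]}$, so \eqref{spread} gives $u_n(s+h,y)\le U(y):=F_h^*(y-A)$. By Lemma \ref{lem:tails}(i), the left-hand side of \eqref{test} is at most $CF_{2h}(y+1+M)$. By Lemma \ref{lem:tails}(iii) this is $o(F_\delta(y+1+M))$. So $u_n(s+h,y)=0$ for all large $y$, which proves (i).

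\emph{Step 2.} We derive a sufficient condition for continuation. Let $0<\eps\le\delta$. Optimising each right separately gives $W_{n-1}(\eps)\le\sum_{i=0}^{n-2}P_{i\delta}W_1(\eps)$, whereas $W_{n-1}(0)=\sum_{i=0}^{n-2}P_{i\delta}g$. Applying \eqref{jensen} at a stopping time $\tau\le\eps$ shows that $W_1(\eps)-P_\eps g\le r\eps F^*_\eps$. Therefore $P_\delta m_{n-1}^\eps(0)\le rn\eps F^*_{n\delta}$, and \eqref{id} yields
\[
u_n(\eps,y)\ge e^{-r\eps}(1-e^{-1})\,\PP(L_\eps>y+1)-rn\eps F^*_{n\delta}(y).
\]
For $y>0$ we have $\liminf_{\eps\to0}\eps^{-1}\PP(L_\eps>y+1)\ge\oPi(y+1)$ by \cite[Cor.~8.9]{Sato}. By monotonicity in $s$, it follows that $u_n(s,y)>0$ for every $s>0$ provided
\begin{equation}\label{jumpwins}
\oPi(y+1)>2rnF^*_{n\delta}(y).
\end{equation}

\emph{Step 3.} If \eqref{T} fails, there are $t,c>0$ and $y_k\to\infty$ with $\oPi(y_k+1)\ge cF_t(y_k+1)$. If $n\delta\le t/4$ and $k$ is large, Lemma \ref{lem:tails}(ii) bounds the right-hand side of \eqref{jumpwins} at $y_k$ by $2rCn^2\delta F_t(y_k+1)$. So \eqref{jumpwins} holds at $y_k$ for all large $k$ when $n^2\delta$ is small enough.
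\end{proof}

When the single big jump governs the tail in a regular way, the restriction on $\delta$ can be traded for a long maturity.

\begin{theorem}\label{thm:ce}
Assume \eqref{standing}. Suppose that for some $\theta\ge0$ with $\Lambda(\theta)<\infty$,
\begin{equation}\label{ce}
F_t(y-A)\sim t\,e^{\theta A+t\Lambda(\theta)}\,\oPi(y)\quad\text{as }y\to\infty,\qquad\text{for all }t>0,\ A\in\R.
\end{equation}
Then for every $n\ge2$ and $\delta>0$ we have $\underline c_n(s)=\infty$ for all large $s$.
\end{theorem}

Relation \eqref{ce} holds when the right tail of $\Pi$ is convolution equivalent with index $\theta$ \cite{Pa,Wa}. This is the case if $\Pi$ has a density asymptotic to $Cz^{-1-\alpha}e^{-\theta z}$ as $z\to\infty$, with $\alpha>0$. Examples are the normal inverse Gaussian model ($\alpha=1/2$) and the CGMY model with $0<Y<2$ ($\alpha=Y$).

\begin{proof}
By \eqref{long2} and monotonicity in $s$, it suffices to find one $s$ such that $u_n(s,y)>0$ for all large $y$.

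Suppose first that $\Lambda(\theta)<r$. Lemma \ref{lem:tails}(i) gives $F^*_{n\delta}\le CF_{(n+1)\delta}$. So for $s\ge\delta$, \eqref{long} yields
\[
u_n(s,y)\ge cF_\delta(y+M_1)-Ce^{-rs}F_{s+(n+1)\delta}(y),
\]
with $c$ and $C$ independent of $s$. By \eqref{ce}, $\liminf_{y\to\infty}u_n(s,y)/\oPi(y)\ge c-C(1+s)e^{(\Lambda(\theta)-r)s}$. This is positive for large $s$.

Suppose now that $\Lambda(\theta)\ge r$. By induction on $n$ we may assume $u_{n-1}(s,\cdot)>0$ on $(0,\infty)$ for large $s$. Let $\xi:=L_{\mathbf e}-M_1$, where $\mathbf e$ is an independent exponential time of rate $r$. Then $\EE e^{\theta\xi}=\infty$. In \eqref{long} we have $\EE[e^{-r\tau};\tau\le s]\ge\PP(\tau\le\mathbf e)-e^{-rs}\ge\PP(\xi\ge y)-e^{-rs}$. So for any $A$ and all large $s$,
\[
u_n(s,y)\ge\tfrac12c_0\,\PP(\xi\wedge A\ge y)\qquad\text{for all }y\in\R.
\]
By \eqref{cont} with $h=\delta$ and Lemma \ref{lem:tails}(i), $u_n(s+\delta,y)\ge c\,\EE F_\delta(y-\xi\wedge A)-CF_{3\delta}(y)$ for $y>0$. Fatou's lemma and \eqref{ce} give
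\[
\liminf_{y\to\infty}\frac{u_n(s+\delta,y)}{\oPi(y)}\ge c\,\EE e^{\theta(\xi\wedge A)}-C,
\]
with $c$ and $C$ independent of $A$ and $s$. The right-hand side is positive for large $A$.
\end{proof}

\subsection{Growth of the upper boundary}\label{sec:growth}

\subsubsection{The doubly exponential law}

Let $\theta_+:=\sup\{\theta:\Lambda(\theta)<\infty\}$.

\begin{ass}\label{ass}
We have $\theta_+\in(0,\infty]$ and, as $\theta\uparrow\theta_+$,
\[
\Lambda(\theta)\to\infty,\qquad \frac{\Lambda(\theta)\Lambda''(\theta)}{\Lambda'(\theta)^2}\to\gamma\in(0,\infty).
\]
\end{ass}

In the Black--Scholes model $\Lambda$ is quadratic, and $\gamma=1/2$. In the Merton model its leading term is the exponential of a quadratic, and $\gamma=1$. In the Kou model it has a simple pole at $\theta_+$, and $\gamma=2$.

\begin{theorem}\label{thm:growth}
Let \eqref{standing} and Assumption \ref{ass} hold, and fix $n\ge2$. Put $\rho:=\gamma^{\gamma/(\gamma-1)}$, with $\rho:=e$ if $\gamma=1$. Then
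\[
\frac\delta s\log\log\frac{\underline c_n(s)}K\to\rho\qquad\text{and}\qquad\frac\delta s\log\log\frac{\overline c_n(s)}K\to\rho
\]
in each of the following regimes:
\begin{itemize}
\item[(a)] $\delta$ is fixed and $s\to\infty$;
\item[(b)] $\delta\to0$ and $s$ tends to a limit in $(0,\infty)$.
\end{itemize}
\end{theorem}

We need some notation. For $q>0$ let $\Phi(q)$ be the positive root of $\Lambda(\theta)=q$. The function $\Phi$ is increasing and concave, and $q\Phi''(q)/\Phi'(q)\to-\gamma$. So $\Phi'$ is regularly varying with index $-\gamma$. As $q\to\infty$, locally uniformly in $b>0$,
\begin{equation}\label{rv}
\frac{\Phi'(bq)}{\Phi'(q)}\to b^{-\gamma},\qquad\frac{\Phi(bq)-\Phi(q)}{q\Phi'(q)}\to\ell(b):=\int_1^bv^{-\gamma}dv.
\end{equation}
Let $a:=\gamma^{1/(1-\gamma)}$, with $a:=1/e$ if $\gamma=1$. Then
\begin{equation}\label{a}
0<a<1,\qquad \ell(a)=-1,\qquad \ell(1/a)=1/\gamma,\qquad \rho=\gamma/a=a^{-\gamma}.
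\end{equation}
The process $\exp(\Phi(q)L_t-qt)$ is a martingale, whence
\begin{equation}\label{chernoff}
F_t^*(y)\le\exp\big(tq-\Phi(q)y\big).
\end{equation}
Let $\PP^q$ be the measure with this density process. Under $\PP^q$, as $q\to\infty$,
\begin{equation}\label{tilt}
\EE^qL_t=\frac t{\Phi'(q)},\qquad \operatorname{Var}^qL_t=\frac{\gamma+o(1)}{tq}\,(\EE^qL_t)^2.
\end{equation}
For large $y/t$ define $q_t(y)$ by $\Phi'(q_t(y))=t/y$, and put
\[
I_t(y):=\sup_{q>0}\big(\Phi(q)y-tq\big)=\Phi(q_t(y))\,y-tq_t(y).
\]
The function $I_t$ is convex with derivative $\Phi(q_t(y))$. As a function of $y/t$, $q_t(y)$ is regularly varying with index $1/\gamma$.

To treat both regimes together, fix $\delta_0>0$ and $\kappa$ with $(\gamma-1)^+<\kappa<\gamma$. We say that an estimate holds \emph{in the far range} if it holds as $y\to\infty$, uniformly over $\delta\le\delta_0$ and $t\in[\delta,2\delta]$ with $y\ge\delta^{-\kappa}$. The next lemma is proved in the appendix. Its error term is $o(tq)$, which is finer than the usual $o(I_t(y))$ when $\gamma\ge1$.

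\begin{lemma}\label{lem:ld}
Let Assumption \ref{ass} hold, fix $A\ge0$ and write $q=q_t(y)$. In the far range, $tq\to\infty$, $\Phi(q)+\log q=o(tq)$, and
\[
F_t(y+A)\ge\exp\big(-I_t(y)-o(tq)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:growth}]
We show that $\limsup\frac\delta s\log\overline y_n(s)\le\rho$ in Step 1, and that $\liminf\frac\delta s\log\underline y_n(s)\ge\rho$ in Steps 2--4.

\smallskip
\emph{Step 1 (upper bound).} Fix $0<h<a/3$ and put $p:=a+a^\gamma-2h>0$. Consider the statement
\begin{equation}\label{inv}
u_n(s,y)\le\exp\big(p\delta q-\Phi(q)y\big)\qquad\text{for all }y\in\R\text{ and }q\ge Q.
\end{equation}
It holds at $s=0$ for every $Q>0$, because $g\le1_{(-\infty,0]}$. Let $Q_0:=C\delta^{-2(1+\kappa)/\gamma}$, with $C$ large and independent of $\delta\le\delta_0$. We claim that if \eqref{inv} holds for $(s,Q)$ with $Q\ge Q_0$, then
\begin{equation}\label{ybound}
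\overline y_n(s+h\delta)\le\delta/\Phi'(aQ),
\end{equation}
and \eqref{inv} holds for $\big(s+h\delta,\,(1+\frac h{a-3h})Q\big)$.

By \eqref{spread} and optional sampling, for every $q\ge Q$,
\[
u_n(s+h\delta,z)\le U_q(z):=\exp\big((p+h)\delta q-\Phi(q)z\big),\qquad z\in\R.
\]
Let $y\ge\delta/\Phi'(aQ)$, and define $q\ge Q$ by $q_\delta(y)=aq$. By the choice of $Q_0$ we have $y\ge\delta^{-\kappa}$, and $y$ is as large as we wish. We apply Proposition \ref{prop:stop} with $U=U_q$. The L\'evy--Khintchine formula gives $\int_{(1,\infty)}e^{\Phi(q)z}\Pi(dz)\le q+C(1+\Phi(q))$. Also $\Phi(q)\le\Phi(aq)/a$ by concavity. So by Lemma \ref{lem:ld}, the left-hand side of \eqref{test} is at most $U_q(y)e^{o(\delta q)}$, and the right-hand side is at least $\exp(a\delta q-\Phi(aq)y-o(\delta q))$. By \eqref{rv} and \eqref{a},
\[
\big(\Phi(q)-\Phi(aq)\big)y=\big(a^\gamma+o(1)\big)\delta q.
\]
Since $p+h<a+a^\gamma$, condition \eqref{test} holds. This proves \eqref{ybound}.

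It remains to check the new instance of \eqref{inv} for $y\le\delta/\Phi'(aQ)$. For such $y$ and any $q\ge Q$, concavity and \eqref{rv} give $(\Phi(q)-\Phi(Q))y\le(a^\gamma+h)\delta(q-Q)$. Hence
\[
u_n(s+h\delta,y)\le U_Q(y)\le\exp\big(p\delta q-\Phi(q)y+h\delta Q-(a-3h)\delta(q-Q)\big),
\]
and the claim follows.

Put $Q_j:=(1+\frac h{a-3h})^jQ_0$. Iterating the claim gives $\overline y_n(s)\le\delta/\Phi'(aQ_j)$ for $j=\lfloor s/(h\delta)\rfloor$. In both regimes $\log Q_0=o(s/\delta)$, and $1/\Phi'(q)=q^{\gamma+o(1)}$. Therefore $\limsup\frac\delta s\log\overline y_n(s)\le\gamma/(a-3h)$, which tends to $\rho$ as $h\to0$.

\smallskip
\emph{Step 2 (a subsolution).} Fix $b\in(1,1/a)$ and put $\beta:=b^\gamma\in(1,\rho)$. By \eqref{a}, $b-\beta\ell(b)=\beta(1-\gamma\ell(b))>0$. So for all small $h>0$,
\[
\omega:=b-(1+h)\beta\Big[\ell(b)-\ell\big((1-2h\beta)^{1/\gamma}\big)\Big]>0.
\]
Fix such an $h$ with $h\beta\le1/6$, and set
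\[
t:=\frac\delta{1-2h}\le\frac32\delta,\qquad\Psi:=e^{-I_t},\qquad\mu:=\frac1{1-h(1-h)\beta}.
\]
Let $y_0$ be a large constant in regime (a), and $y_0:=\delta^{-\kappa}$ in regime (b). We verify \eqref{sub} with time step $ht$ and $z_k:=2y_0\mu^k$.

Let $y\in(z_k,z_{k+1}]$, $q:=q_t(y)$ and $q':=q_t((1-2h\beta)y)$. By \eqref{rv} and \eqref{tilt}, the event $E:=\{|L_{ht}-h\beta y|\le h^2\beta y\}$ has $\PP^{bq}$-probability tending to $1$ in the far range. On $E$ we have $y-L_{ht}\in[(1-2h\beta)y,\,y/\mu]\subset[y_0,z_k]$. Convexity of $I_t$ then gives $\Psi(y-L_{ht})\ge\Psi(y)e^{\Phi(q')L_{ht}}$. Changing measure and using \eqref{rv} together with $q\Phi'(q)y=tq$, we obtain
\begin{align*}
P_{ht}\big(\Psi1_{[y_0,z_k]}\big)(y)&\ge e^{-rht}\,\Psi(y)\,\EE^{bq}\Big[\exp\Big(htbq-\big(\Phi(bq)-\Phi(q')\big)L_{ht}\Big);E\Big]\\
&\ge\Psi(y)\exp\big((\omega-o(1))\,htq\big).
\end{align*}
On the other hand $\delta+ht=(1-h)t$, so \eqref{chernoff} gives $F^*_{\delta+ht}(y)\le\Psi(y)e^{-htq}$. Since $tq\to\infty$, \eqref{sub} holds for large $y_0$ in regime (a) and for small $\delta$ in regime (b).

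\smallskip
\emph{Step 3 (the initial condition).} We show that there are constants $c_1,A>0$, independent of $y_0$, such that
\begin{equation}\label{init}
u_n(s_0,y)\ge c_1F_{2\delta}(y+A)\qquad\text{for }0\le y\le2y_0.
\end{equation}
In regime (a) this is \eqref{long2}, with $s_0$ depending on $y_0$. In regime (b) we prove it for any fixed $s_0>0$ and all small $\delta$.

The function $v\mapsto\EE g(-L_v)$ is continuous, positive and subadditive on $(0,\infty)$. Hence $P_vg\ge c_2v\,1_{(-\infty,0]}$ for $v\le1$ and some $c_2>0$. With $\pi(s,y):=\sup_{\tau\le s}\EE[e^{-r\tau};Y_\tau\le0]$, this gives $W_1(s+v)\ge c_2v\,\pi(s)$. Exercising at $\tau,\tau+\delta,\ldots,\tau+(n-1)\delta$ and using \eqref{jensen} gives $W_n(s)\ge nW_1(s)-rn^2\delta\,\pi(s)$. Also $R_n(s)\le(n-1)W_1(s+n\delta)$. So with $B:=\max\{n,2rn^2/c_2\}$ and $B\delta\le1$,
\begin{equation}\label{pigeon}
u_n(s)\ge nW_1(s)-\big(n-\tfrac12\big)W_1(s+B\delta).
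\end{equation}

Let $t_0:=s_0/2$. We have $W_1(s_0,y)\le F^*_{2t_0}(y)$ and $W_1(t_0,y)\ge cF_{t_0}(y+1)$. By \eqref{chernoff} and Lemma \ref{lem:ld}, applied at the fixed time $t_0$, for large $y$,
\[
\log\frac{W_1(s_0,y)}{W_1(t_0,y)}\le2t_0\,q_{t_0}(y)=y^{1/\gamma+o(1)}.
\]
As $\kappa<\gamma$, the left-hand side is $o(1/\delta)$ uniformly in $y\in[0,2\delta^{-\kappa}]$. The interval $[t_0,s_0]$ contains $\lfloor t_0/(B\delta)\rfloor$ consecutive intervals of length $B\delta$. So for small $\delta$ and each such $y$, there is $s'\in[t_0,s_0]$ with $W_1(s'+B\delta,y)\le(1+\frac1{4n})W_1(s',y)$. Then \eqref{pigeon} gives
\[
u_n(s_0,y)\ge u_n(s',y)\ge\tfrac14W_1(s',y)\ge\tfrac14P_{2\delta}g(y)\ge\tfrac18F_{2\delta}(y+1),
\]
which is \eqref{init}.

\smallskip
\emph{Step 4 (conclusion).} Since $t\le\frac32\delta$, we have $I_t(y)\ge I_{2\delta}(y)+\frac12\delta q_{2\delta}(y)$. So \eqref{init} and Lemma \ref{lem:ld} give $u_n(s_0,\cdot)\ge\Psi$ on $[y_0,2y_0]$, for large $y_0$ in regime (a) and small $\delta$ in regime (b). By \eqref{init} we also have $u_n(s_0,\cdot)>0$ on $[0,2y_0]$. Lemma \ref{lem:prop} yields $\underline y_n(s_0+(n+k)ht)\ge\mu^k$ for all $k$. Hence
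\[
\log\underline y_n(s)\ge(1-h)(1-2h)\,\beta\,\frac{s-s_0}\delta-O(1).
\]
In regime (a), $s_0/s\to0$. In regime (b), $s_0$ is arbitrarily small. Letting $h\to0$ and then $\beta\uparrow\rho$ completes the proof.
\end{proof}

\begin{remark}
If $\gamma<1$, then $\Phi$ is regularly varying with positive index, so $\Lambda$ grows polynomially and $\Pi((0,\infty))=0$. Thus, under Assumption \ref{ass}, any downward jumps of the price force $\gamma\ge1$ and $\rho\ge e$, however small their intensity. The Black--Scholes value $\rho=2$ is therefore unstable under crash risk.
\end{remark}

\subsubsection{Gamma-type tails}

In the variance gamma model $\Lambda$ has a logarithmic singularity, which corresponds to $\gamma=\infty$. There $L$ is, up to a drift, the difference of two independent gamma processes. Hence there are $\alpha,\theta>0$ such that, for each $t>0$,
\begin{equation}\label{vg}
F_t(y)\asymp(1+y)^{\alpha t-1}e^{-\theta y}\qquad\text{on }[0,\infty).
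\end{equation}
This means that the ratio of the two sides lies between positive constants, which may depend on $t$.

\begin{theorem}\label{thm:vg}
Assume \eqref{standing} and \eqref{vg}, and fix $n\ge2$ and $\delta>0$. Then, as $s\to\infty$,
\[
\log\log\log\frac{\underline c_n(s)}K\sim\frac s\delta\qquad\text{and}\qquad\log\log\log\frac{\overline c_n(s)}K\sim\frac s\delta.
\]
\end{theorem}

\begin{proof}
\emph{Step 1 (upper bound).} Let $h>0$ be small, $\eta:=h^2$ and $d:=\delta-h-2\eta>0$. Suppose $u_n(s)\le QF_\eta$ on $\R$ for some $Q\ge1$, as is the case at $s=0$. Constants below do not depend on $s$ or $Q$. By \eqref{spread} and Lemma \ref{lem:tails}(i),
\[
u_n(s+h)\le U:=QF^*_{h+\eta}\le CQF_{h+2\eta},
\]
and the left-hand side of \eqref{test} is at most $CQF_{h+2\eta}(y+1+M)$. By \eqref{vg} and Proposition \ref{prop:stop},
\[
1+\overline y_n(s+h)\le(CQ)^{1/(\alpha d)}.
\]
Also $F_{h+2\eta}(y)\le C(1+y^+)^{\alpha(h+\eta)}F_\eta(y)$ on $\R$. Therefore $u_n(s+h)\le CQ^{1+(h+\eta)/d}F_\eta$. Iterating, we get $\log\overline y_n(jh)\le C(1+(h+\eta)/d)^j$. So $\limsup s^{-1}\log\log\overline y_n(s)\le(1+h)/d$, which tends to $1/\delta$ as $h\to0$.

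\emph{Step 2 (lower bound).} Let $t:=\delta+2h$. By \eqref{long2} and \eqref{vg}, there is $c_1>0$ such that for every $z_0$ some $s_0$ satisfies $u_n(s_0,\cdot)\ge\Psi:=c_1F_t$ on $[0,z_0]$. By \eqref{vg} there is also $B$ with $\PP(v\le L_h<v+B)\ge\frac12F_h(v)$ for all $v\ge0$.

Let $z$ be large and $y>z$. The interval $[z/4,z/2]$ contains at least $z/(5B)$ disjoint intervals of the form $(w-B,w]$. The event that $y-L_h$ lies in a given one contributes at least $c\,z^{\alpha t-1}y^{\alpha h-1}e^{-\theta y}$ to $P_h(\Psi1_{[0,z]})(y)$. Summing, for $z<y\le z^{1+h/t}$,
\[
P_h\big(\Psi1_{[0,z]}\big)(y)\ge c\,z^{\alpha t}y^{-\alpha(t-h)}\Psi(y)\ge c\,z^{\alpha h^2/t}\,\Psi(y).
\]
Moreover $F^*_{\delta+h}(y)\le CF_{\delta+3h/2}(y)=o(\Psi(y))$. So \eqref{sub} holds with $y_0=0$, a large $z_0$, and $z_{k+1}:=z_k^{1+h/t}$. Lemma \ref{lem:prop} gives $\liminf s^{-1}\log\log\underline y_n(s)\ge h^{-1}\log(1+h/t)$, which tends to $1/\delta$ as $h\to0$.
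\end{proof}

\appendix
\section{Appendix}

We write $L=S+Z$, where $S$ is the compound Poisson process of the jumps larger than $1$. It has rate $\lambda:=\oPi(1)$ and jump sizes $\xi_1,\xi_2,\ldots$, and it is independent of $Z$. If $\lambda=0$, then $S=0$ and the statements about the $\xi_i$ are not needed.

\begin{proof}[Proof of Lemma \ref{lem:tails}]
(i) The strong Markov property at the first passage above $y-A-1$ gives
\[
F_{t'}(y)\ge F_t^*(y-A)\inf_{t'-t\le v\le t'}\PP(L_v>A+1).
\]
The infimum is positive by \eqref{standing} and lower semicontinuity. This bounds the first term. For the integral take $t<t_1<t_2<t'$. By the bound just proved, the integral is at most $C\,\EE F_{t_1}(y-\xi_1)$. For a suitable $B$, with positive probability $S$ jumps exactly once in $(t_1,t_2]$ and $Z_{t_2}-Z_{t_1}\ge-B$. So $\EE F_{t_1}(y-\xi_1)\le CF_{t_2}(y-B)\le CF_{t'}(y)$.

(ii) Choose $B$ with $\PP(\sup_{w\le t/2}|L_w|<B)\ge\frac12$. Let $y\ge2B$ and $k:=\lfloor t/(2v)\rfloor\ge t/(4v)$. The events
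\[
\Big\{\sup_{w\le iv}|L_w|<B,\ \sup_{w\le v}(L_{iv+w}-L_{iv})\ge y\Big\},\qquad0\le i<k,
\]
are disjoint, and each has probability at least $\frac12F_v^*(y)$. On each of them $\sup_{w\le t/2}L_w\ge y-B$. So $\frac k2F_v^*(y)\le F^*_{t/2}(y-B)\le CF_t(y+1)$ by (i).

(iii) \emph{Step 1.} We show that $\PP(Z_h\ge y)=o(F_{4h}(y))$. For $y\ge0$ let $p_t(y)$ be the probability that the first passage time of $Z$ above $y$ is at most $t$, and write $p:=p_h$. If $p$ vanishes somewhere the assertion is trivial, so assume $p>0$. Overshoots of $Z$ lie in $[0,1]$. The strong Markov property therefore gives, for $y,z\ge0$,
\[
p(y+z+1)\le p(y)p(z),\qquad p_{t+t'}(y+z)\ge p_t(y)p_{t'}(z).
\]
Thus for $z\ge1$ and $y\ge2z$,
\[
p(y)\le p(y-2z)\,p(2z-1)\le\frac{p(2z-1)}{p(z)^2}\,p_{3h}(y).
\]
The fraction has infimum zero over $z\ge1$. Indeed, if it were bounded below by $\eps>0$, then $\eps p(2^j+1)\ge(\eps p(2))^{2^j}$ for all $j$. But $p$ decays faster than any exponential, because $Z$ has all positive exponential moments. Hence $p(y)=o(p_{3h}(y))$. Finally $\PP(Z_h\ge y)\le p(y-1)$ and $p_{3h}(y-1)\le F^*_{3h}(y-1)\le CF_{4h}(y)$.

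\emph{Step 2.} We show that $\PP(\xi_1+\cdots+\xi_k\ge y)=o(F_h(y))$ for each $k$. Let $t:=h/k$. By \eqref{T} and (i), $\PP(\xi_1\ge z)/F_t(z)$ is bounded on $\R$ and tends to $0$ as $z\to\infty$. If the sum is at least $y$, one of its terms is at least $y/k$. So
\[
\PP(\xi_1+\cdots+\xi_k\ge y)\le o(1)\,\EE F_t(y-\xi_2-\cdots-\xi_k)\le o(1)\,C^{k-1}F_{kt}(y),
\]
where we replaced the $\xi_i$ one at a time by independent copies of $L_t$.

\emph{Step 3.} Choose $B$ with $\PP(Z_v\ge-B)\ge\frac12$ for $v=h,2h$. Given $\eps>0$, Step 1 provides $A$ with $\PP(Z_h\ge z)\le\eps F_{4h}(z)$ for $z\ge A$. Conditioning on $S_h$,
\[
\PP(L_h\ge y,\,Z_h\ge A)\le\eps\,\EE F_{4h}(y-S_h)\le2\eps F_{5h}(y-B)\le C\eps F_{6h}(y),
\]
with $C$ independent of $\eps$. On $\{L_h\ge y,\,Z_h<A\}$ we have $S_h\ge y-A$. The probability that $S$ has $j$ jumps by time $h$ is $e^{\lambda h}2^{-j}$ times the probability that it has $j$ jumps by time $2h$. Hence
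\[
\PP(S_h\ge y-A)\le\PP(\xi_1+\cdots+\xi_k\ge y-A)+e^{\lambda h}2^{1-k}F_{2h}(y-A-B).
\]
By Step 2 and (i), $\limsup_{y\to\infty}F_h(y)/F_{6h}(y)\le C\eps+C_A2^{-k}$. Let $k\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ld}]
We use Karamata's theorem \cite[Sec.~1.5.6]{BGT}. If $\gamma<1$, then $\Phi(q)\sim q\Phi'(q)/(1-\gamma)$. If $\gamma=1$, both $\Phi(q)$ and $q\Phi'(q)$ are slowly varying. If $\gamma>1$, then $\theta_+<\infty$ and $\theta_+-\Phi(q)\sim q\Phi'(q)/(\gamma-1)$.

Put $N:=tq=q\Phi'(q)y$. In the far range $q\to\infty$ and $q^{\gamma+o(1)}=y/t\ge\frac12\delta^{-1-\kappa}$. As $\gamma<1+\kappa$, it follows that $N\ge q^\eps$ for some $\eps>0$. Hence $\log q=o(N)$. Moreover $\Phi(q)=O(N/y)$ if $\gamma<1$, and $\Phi(q)=q^{o(1)}$ if $\gamma\ge1$. So $\Phi(q)=o(N)$. It remains to prove the lower bound. Let $\zeta:=N^{-1/3}$.

\emph{Case $\gamma\le1$.} Let $\tilde q:=q_t((1+\zeta)y+A)$, so that $\tilde q\sim q$. By \eqref{tilt} and Chebyshev's inequality, $L_t\in[y+A,(1+2\zeta)y+A]$ with $\PP^{\tilde q}$-probability at least $\frac12$. Therefore
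\[
F_t(y+A)\ge\tfrac12\exp\big(t\tilde q-\Phi(\tilde q)((1+2\zeta)y+A)\big)\ge\tfrac12\exp\big(-I_t(y)-\Phi(\tilde q)(2\zeta y+A)\big).
\]
Here $\Phi(\tilde q)y=Nq^{o(1)}$ and $\zeta\le q^{-\eps/3}$, so the error term is $o(N)$.

\emph{Case $\gamma>1$.} The fluctuations of $L_t$ may now be too large for this argument, so we cover the last part of the distance by a few chosen jumps. Let $v:=\zeta t$, and note that $1/q\le v\le2\delta_0$. We claim that
\begin{equation}\label{greedy}
F_v(z)\ge\exp\big(-\theta_+z-C\log^2q\big)\qquad\text{for }0\le z\le y+A.
\end{equation}
As $\eta\downarrow0$, $\int_{(1,\infty)}e^{(\theta_+-\eta)z}\Pi(dz)=\Lambda(\theta_+-\eta)+O(1)$ is regularly varying in $\eta$ with index $-1/(\gamma-1)$. By Karamata's Tauberian theorem \cite[Thm.~1.7.1]{BGT}, $z\mapsto\int_{(1,z]}e^{\theta_+w}\Pi(dw)$ is regularly varying at infinity with index $1/(\gamma-1)>0$. So there is $z_*\ge2$ such that
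\[
\int_{(z/2,z]}e^{\theta_+w}\,\Pi(dw)\ge1\qquad\text{for }z\ge z_*.
\]
Choose $B$ with $\PP(Z_w\ge-B)\ge\frac12$ for all $w\le2\delta_0$. Let $J\ge1$ be the least integer with $2^{J-1}z_*\ge y+A+B$. Then $J=O(\log q)$. Put
\[
\psi_j:=\inf\big\{e^{\theta_+z}\,\PP(S_{jv/J}\ge z):0\le z\le2^{j-1}z_*\big\}.
\]
On $(1,\infty)$ the law of $S_{v/J}$ dominates $e^{-2\lambda\delta_0}(v/J)\,\Pi$. One jump larger than $z_*$ gives $\psi_1\ge cv/J$. If $z>z_*$, one jump in $(z/2,z]$ at least halves the remaining distance, and this gives $\psi_{j+1}\ge\min\{\psi_1,(cv/J)\psi_j\}$. Taking $c\le1/(2\delta_0)$, we get $\psi_J\ge(cv/J)^J\ge e^{-C\log^2q}$. Since $F_v(z)\ge\frac12\PP(S_v\ge z+B)$, this proves \eqref{greedy}.

By \eqref{tilt}, the event $E:=\{(1-2\zeta)y\le L_{t-v}\le y\}$ has $\PP^q$-probability at least $\frac12$. Conditioning at time $t-v$ and using \eqref{greedy},
\begin{align*}
F_t(y+A)&\ge e^{-C\log^2q}\,\EE^q\Big[\exp\big((t-v)q-\Phi(q)L_{t-v}-\theta_+(y+A-L_{t-v})\big);E\Big]\\
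&\ge\tfrac12\exp\Big(-I_t(y)-\zeta N-2\zeta\big(\theta_+-\Phi(q)\big)y-\theta_+A-C\log^2q\Big).
\end{align*}
As $(\theta_+-\Phi(q))y=O(N)$ and $N\ge q^\eps$, all the error terms are $o(N)$.
\end{proof}

\end{document}
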